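# Cupid's Hidden Laws: Which Functions Are the Social Surplus of a Matching Market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the separable matching model of Galichon and Salanié, the social surplus is concave in the masses of the groups. Groups on the same side are substitutes, and groups on opposite sides are complements. We ask what else the model implies. We let the masses of $d$ groups vary, while the joint surplus, the distributions of heterogeneity and the other groups are fixed but unrestricted. A smooth function is locally the social surplus of a market with smooth, full-support heterogeneity if and only if minus its Hessian, with women's masses counted negatively, is interior to the completely positive cone. The strict forms of the known restrictions are therefore locally complete for $d\le4$ and incomplete for $d\ge5$. Globally, a family of rearrangement inequalities characterizes the social surplus, exactly on finite sets of populations and up to approximation on open convex sets. On a box, these inequalities reduce to the known restrictions when $d\le2$. When $d\ge3$, no local condition can replace them.

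## Introduction

Matching models in the tradition of Shapley and Shubik (1972) and Becker (1973) explain how demography affects welfare. An inflow of men of one kind hurts the men who compete with them and benefits women. Galichon and Salanié (2021, hereafter GS) showed that with separable unobserved heterogeneity, one function summarizes these effects. It is the social surplus $\mathcal W$, whose derivatives in the masses of the groups are their average utilities.

GS point out that the Hessian of $\mathcal W$ is symmetric and negative semidefinite for any distribution of heterogeneity. This explains a symmetry that Decker et al. (2013) had found in the logit model of Choo and Siow (2006). The signs of the cross-effects go back to Shapley (1962). These properties resemble the Slutsky conditions, which are known to exhaust the implications of consumer theory. Do they exhaust those of matching?

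They do not. We describe all the missing restrictions, for an analyst who follows $d$ groups and assumes nothing about the rest of the market. Our first contribution is local. The matrix of welfare effects must be a sum of outer products of *nonnegative* vectors, and every smooth function that satisfies this condition strictly is locally a social surplus. The condition first adds to the known ones with five groups. Our second contribution is a global characterization, which first adds to the known conditions with three groups. A function of three masses can be a social surplus near every point and still not be a limit of social surplus functions.

Several strands of earlier work are related. Galichon and Salanié (2017) derive comparative statics of separable models from the matrix that we call $K$; Chiappori, Nguyen and Salanié (2026) survey these models. That inverses of matrices like $K$ are completely positive is known in matrix theory (see Berman and Shaked-Monderer, 2003). We know of no earlier use of this fact in matching, nor of a converse. Our converse is in the spirit of Chiappori and Ekeland (1999) on aggregate demand.

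Ostrovsky and Paes Leme (2015) showed that endowed assignment valuations do not exhaust gross substitutes; see also Husić et al. (2024). The closest antecedents of our global results concern graph cuts. Our duality argument adapts an idea of Cohen, Cooper and Jeavons (2006). Živný, Cohen and Jeavons (2009) used a rearrangement of five numbers to separate cut functions from submodular functions of four binary variables, and Proposition 2 uses the same device.

**Notation and terminology.** Inequalities between vectors are coordinatewise, and $\vee,\wedge$ denote maximum and minimum. Smooth means $C^\infty$. A box is a product of intervals. A function $w$ is submodular if $w(s\vee s')+w(s\wedge s')\le w(s)+w(s')$. A $d\times d$ matrix is *completely positive* if it is a finite sum of matrices $bb^\top$ with $b\ge0$. These matrices form a closed convex cone $\mathrm{CP}_d$, with nonempty interior among symmetric matrices.

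## 1 Framework and Roadmap

### 1.1 The setting

There are finitely many groups of men $x\in\mathcal X$ and of women $y\in\mathcal Y$, with positive masses $n_x$ and $m_y$. We write $\mathcal X_0$ and $\mathcal Y_0$ for these sets with singlehood, denoted $0$, added. Man $i$ of group $x$ and woman $j$ of group $y$ produce

$$\tilde\Phi_{ij}=\Phi_{xy}+\varepsilon_{iy}+\eta_{xj}$$

together, and $\varepsilon_{i0}$ and $\eta_{0j}$ alone. The shocks $\varepsilon_i$ and $\eta_j$ have distributions $P_x$ and $Q_y$ with finite first moments. The Emax functions are

$$G_x(U)=\mathbb E\max_{y\in\mathcal Y_0}(U_y+\varepsilon_y),\qquad H_y(V)=\mathbb E\max_{x\in\mathcal X_0}(V_x+\eta_x),$$

with $U_0=V_0=0$. The social surplus is the least total utility compatible with the stability constraints

$$\tilde u_i+\tilde v_j\ge\tilde\Phi_{ij},\qquad \tilde u_i\ge\varepsilon_{i0},\qquad \tilde v_j\ge\eta_{0j}.\tag{1.1}$$

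Equivalently (GS, Theorem 3),

$$\mathcal W=\min_{V\in\mathbb R^{\mathcal X\times\mathcal Y}}\ \sum_x n_xG_x(\Phi_{x\cdot}-V_{x\cdot})+\sum_y m_yH_y(V_{\cdot y}).\tag{1.2}$$

A distribution of shocks is *regular* if it has a continuous positive density and a smooth Emax. A market is regular if all of its distributions are. Logit and mixed logit markets are regular. We denote by $\mu_{xy}$ the equilibrium mass of $(x,y)$ couples, and by $u_x$ and $v_y$ the average utilities.

### 1.2 The competition matrix

The analyst follows $d\ge1$ *tracked* groups, each on a given side of the market. Their *signed masses* $s_x=n_x$ and $s_y=-m_y$ form a vector $s\in\mathbb R^d$. A *population* is a vector with these strict signs.

The other groups form the *background* and have fixed masses. We assume that there is at least one, which costs nothing since $\mathcal W$ is homogeneous. A *market* specifies the background, $\Phi$ and all distributions, and so defines a function $\mathcal W(s)$.

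In a regular market, the *competition matrix* is $C=-D^2\mathcal W(s)$. Its entries are

$$C_{xx'}=-\frac{\partial u_x}{\partial n_{x'}},\qquad C_{xy}=\frac{\partial u_x}{\partial m_y},\qquad C_{yy'}=-\frac{\partial v_y}{\partial m_{y'}}.$$

The *classical restrictions* say that $\mathcal W$ is concave and submodular in $s$. In differential form, $C$ is symmetric, positive semidefinite and entrywise nonnegative.

### 1.3 Objectives and a roadmap

**First, we decompose the competition matrix** into contributions of segments of the market (Proposition 1).

**Second, we show that this gives the only local restriction.** Derivatives of order three and higher are free (Theorem 1).

**Third, we characterize the social surplus globally** (Theorem 2), and we extract an explicit law for four inflows (Proposition 2).

**Fourth, we determine when local conditions suffice globally** (Theorem 3).

Proofs are collected in the Appendix.

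## 2 Social surplus in the small: local restrictions

### 2.1 Segments of the market

Call a pair $(x,y)$ a *cell*. Two cells are adjacent if they share a group, so that some individuals hesitate between them. A *segment* is a nonempty connected set of cells. For a segment $S$, let $b_S\in\mathbb R^d_+$ list the fraction of each tracked group that marries in $S$.

Suppose that substitution is easy within $S$ and hard across its boundary. Then $S$ has a single price. A change $ds$ creates an excess $b_S\cdot ds$ of men in $S$, and the price moves in proportion. Each group bears this move according to its exposure, which is again $b_S$. The resulting welfare effects are proportional to $b_Sb_S^\top$. Every regular market turns out to be a superposition of such cases.

**Proposition 1 (Decomposing competition).** *In a regular market, at every population,*

$$C=\sum_{S\text{ segment}}\omega_S\,b_Sb_S^\top\tag{2.1}$$

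*with all $\omega_S>0$, and $C$ is interior to $\mathrm{CP}_d$. In any market, $-D^2\mathcal W\in\mathrm{CP}_d$ on every open set where $\mathcal W$ is twice continuously differentiable.*

### 2.2 The local characterization

An Emax function obeys sign restrictions on its mixed derivatives of high order. One might expect the social surplus to inherit some of them. It inherits none.

**Theorem 1 (Local characterization).** *Let $w$ be smooth near a population $s^0$. The following statements are equivalent:*

1. *some regular market has $\mathcal W=w$ on a neighborhood of $s^0$;*
2. *$-D^2w(s^0)$ is interior to $\mathrm{CP}_d$.*

*The number of background groups needed is bounded by a function of $d$.*

The proof first builds a market with the right Hessian out of nearly isolated segments. It then changes the tastes of a single background group until $\mathcal W$ equals $w$ exactly.

*Remark 1.* For $d\le4$, every nonnegative positive semidefinite matrix is completely positive (Maxfield and Minc, 1962). Statement 2 then says that the matrix is positive definite with positive entries. With up to four groups, the strict classical restrictions are locally complete.

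*Remark 2.* In general no simple test should be expected, as membership in $\mathrm{CP}_d$ is NP-hard (Dickinson and Gijben, 2014).

*Remark 3.* The freedom to choose the background matters for sufficiency. If all men are tracked and the background is a single group of women, formula (A.1) below also forces $C^{-1}$ to have negative off-diagonal entries.

### 2.3 An example

**Example 2.1 (The pentagon law).** Index five groups modulo 5. Any $b\ge0$ satisfies Horn's inequality $(\sum_i b_i)^2\ge4\sum_i b_ib_{i+1}$. To see this, rotate the indices so that $b_1$ is smallest. Then $\sum_i b_ib_{i+1}\le(b_1+b_3+b_5)(b_2+b_4)$, and this product is at most $(\sum_i b_i)^2/4$.

Let $\rho_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$ measure how closely groups $i$ and $j$ compete. The matrix $\rho$ is completely positive, so every regular market satisfies

$$\sum_{i=1}^5(\rho_{i,i+1}-\rho_{i,i+2})\le\frac52.\tag{2.2}$$

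Five groups in a ring cannot all compete closely with their neighbors unless they also compete across the ring.

Now take the symmetric matrix with $\rho_{ii}=1$, $\rho_{i,i+1}=0.6$ and $\rho_{i,i+2}=0.05$. Its entries are positive and its least eigenvalue is about $0.06$, so it passes every classical test. Yet the left side of (2.2) is $2.75$. No market generates it.

## 3 Social surplus in the large: global restrictions

### 3.1 Rearrangement inequalities

A *lattice polynomial* is a function $f:\mathbb R^T\to\mathbb R$ built from the coordinates with $\vee$ and $\wedge$. Consider the equilibria of one market at $T$ populations, and count women's utilities negatively. Applying $f$ to each individual's $T$ utilities preserves the constraints (1.1). It therefore gives an upper bound on $\mathcal W$ at any population. The next definition describes combinations of these bounds from which individual utilities drop out.

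**Definition 1.** A *rearrangement* in a set $\Omega$ of populations consists of points $s^1,\dots,s^T\in\Omega$ with weights $\kappa_t\ge0$, and finitely many points $\tilde s^k\in\Omega$ with weights $\lambda_k\ge0$ and lattice polynomials $f_k$, such that for all $z\in\mathbb R^T$,

$$\sum_k\lambda_kf_k(z)=\sum_t\kappa_tz_t,\qquad \sum_k\lambda_kf_k(z)\,\tilde s^k\le\sum_t\kappa_tz_t\,s^t.\tag{3.1}$$

The associated *rearrangement inequality* is

$$\sum_k\lambda_kw(\tilde s^k)\le\sum_t\kappa_tw(s^t).\tag{3.2}$$

The case $T=1$ is concavity. With $T=2$, attaching the minimum to $s^1\vee s^2$ and the maximum to $s^1\wedge s^2$ gives submodularity.

**Theorem 2 (Global characterization).**

1. *The social surplus of any market satisfies all rearrangement inequalities.*
2. *If $\Omega$ is finite and $w:\Omega\to\mathbb R$ satisfies all rearrangement inequalities in $\Omega$, then some market, with finitely supported shocks, has $\mathcal W=w$ on $\Omega$.*
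3. *If $\Omega$ is open and convex, then $w:\Omega\to\mathbb R$ satisfies all rearrangement inequalities in $\Omega$ if and only if it is a locally uniform limit of social surplus functions of regular markets.*

*Remark 4.* For finite $\Omega$, the condition is equivalent to the feasibility of the finite linear system (A.3). This is a test in the manner of Afriat (1967), although the system is very large.

*Remark 5.* The proof of part 1 does not use the form of $\tilde\Phi_{ij}$. It covers any nonseparable market with fixed distributions within groups whose surplus is the least total utility under (1.1). By part 3, such a surplus is a limit of regular separable ones. It therefore also obeys the last statement of Proposition 1, whose proof applies to any such limit.

### 3.2 A law for four inflows

An *inflow* is a vector $\delta\ge0$: it adds men, removes women, or both. Fix a population $s$ and inflows $\delta_1,\dots,\delta_4$ such that $s+\sum_i\delta_i$ is a population. Write $W_\emptyset=\mathcal W(s)$, $W_{13}=\mathcal W(s+\delta_1+\delta_3)$, and so on.

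**Proposition 2 (Ingleton's inequality).** *In any market,*

$$W_1+W_2+W_{34}+W_{123}+W_{124}\le W_{12}+W_{13}+W_{14}+W_{23}+W_{24}.\tag{3.3}$$

Ingleton (1971) proved this inequality for ranks of matrices, which covers the size of a maximum matching in a bipartite graph. Here it is a rearrangement inequality with $T=5$.

To interpret it, let $\Delta(1,2)=W_1+W_2-W_{12}-W_\emptyset$ be the surplus lost because inflows 1 and 2 crowd each other. Let $\Delta(1,2\mid3)$ be the same loss after inflow 3 has arrived. Then (3.3) reads

$$\Delta(1,2)\le\Delta(1,2\mid3)+\Delta(1,2\mid4)+\Delta(3,4).$$

If each of inflows 3 and 4 is enough to end the rivalry between 1 and 2, then 3 and 4 must be rivals to at least the same degree.

### 3.3 When do local conditions suffice?

In consumer theory, conditions on derivatives at each point characterize smooth demand. The analogous statement for matching holds only in low dimension.

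**Theorem 3 (Two groups and three).** *Let $\Omega$ be a nonempty open box of populations.*

1. *If $d\le2$, a function on $\Omega$ is a locally uniform limit of social surplus functions if and only if it is concave and submodular.*
2. *If $d\ge3$, there is a real-analytic function on $\Omega$ that coincides near each point with the social surplus of a regular market, but is not a pointwise limit on $\Omega$ of social surplus functions.*

Thus with three groups or more, no condition on derivatives at each point, of whatever order, characterizes the social surplus.

## Concluding Remarks

When the background is unrestricted, the classical restrictions are globally complete, on boxes and up to approximation, for at most two groups. In their strict form they are locally complete for at most four. Complete positivity and the rearrangement inequalities supply what is missing beyond these thresholds.

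Our restrictions bear on utilities. Testing them requires data on payoffs, or enough assumptions to identify payoffs from matching patterns. We have not determined how few background groups suffice in Theorem 1, nor the additional restrictions that arise when the list of all groups is prescribed.

## Appendix A: Proofs

### A.1 Preliminaries

Let $L(s,V)$ be the objective in (1.2). It is affine in $s$, and convex and coercive in $V$. So the minimum is attained and $\mathcal W$ is concave.

The two descriptions of $\mathcal W$ agree without regularity, by the argument of GS. Any $V$ yields utilities $\tilde u_i=\max(\varepsilon_{i0},\max_y(\Phi_{xy}-V_{xy}+\varepsilon_{iy}))$ and $\tilde v_j=\max(\eta_{0j},\max_x(V_{xy}+\eta_{xj}))$. They satisfy (1.1) and their total is $L(s,V)$. Conversely, given utilities that satisfy (1.1), let $V_{xy}$ be the infimum of $\tilde v_j-\eta_{xj}$ over group $y$. Their total is then at least $L(s,V)$.

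We use three further facts.

*Normalizations.* Adding a constant to all shocks of a group adds a multiple of its mass to $\mathcal W$. Since there is a background group, we can add any affine function of $s$ to $\mathcal W$. Scaling $\Phi$ and all shocks multiplies $\mathcal W$ by any positive number.

*Regularization.* Add $\sigma$ times independent centered Gumbel variables to all shocks. The densities become continuous and positive. Each Emax becomes the expectation of a log-sum-exp function, whose derivatives of every order are bounded. The new market is thus regular. Its surplus is $\mathcal W+O(\sigma)$, uniformly on bounded sets.

*Substitution rates.* For a regular distribution, treat $U_0$ as a variable of $G$. The choice probabilities are $p_y=\partial G/\partial U_y>0$. For $y\ne y'$ in $\mathcal Y_0$, define the rate $a_{yy'}=-\partial^2G/\partial U_y\partial U_{y'}$. It is positive: raising $U_{y'}$ by $h$ removes from $y$ a bounded slab of width $h$ on which the density is bounded below. Since the $p_y$ sum to one, the Hessian of $G$ is the quadratic form $\sum_{\{y,y'\}}a_{yy'}(z_y-z_{y'})^2$.

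### A.2 Proof of Proposition 1

Consider the graph whose vertices are the cells and a root $0$. Let $a^x$ and $a^y$ be the equilibrium rates of groups $x$ and $y$. Join

- $(x,y)$ to $(x,y')$ with weight $n_xa^x_{yy'}$;
- $(x,y)$ to $(x',y)$ with weight $m_ya^y_{xx'}$;
- $(x,y)$ to the root with weight $n_xa^x_{y0}+m_ya^y_{x0}$.

Then $K=L_{VV}$ is the Laplacian of this graph with the row and column of the root deleted. It is positive definite.

Let $J$ have one row per cell and one column per tracked group. In row $(x,y)$, it has $\mu_{xy}/n_x$ in column $x$ and $\mu_{xy}/m_y$ in column $y$, when these groups are tracked, and zeros elsewhere. Then $L_{Vs}=-J$ and $L_{ss}=0$. By the implicit function theorem, the minimizer $V(s)$ is smooth and

$$DV(s)=K^{-1}J,\qquad C=J^\top K^{-1}J.\tag{A.1}$$

The weight of a forest is the product of its edge weights. By the all minors matrix tree theorem (Chaiken, 1982), $\det(K)\,(K^{-1})_{ab}$ is the total weight of the spanning forests with two trees, one containing the root and the other containing $a$ and $b$. Grouping forests by the vertex set $S$ of the second tree gives

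$$K^{-1}=\sum_{S\text{ segment}}\omega_S\mathbf 1_S\mathbf 1_S^\top.$$

Each $\omega_S$ is positive, since all cells outside $S$ can be attached to the root. As $J^\top\mathbf 1_S=b_S$, this proves (2.1).

If $Jz=0$, then $z_x/n_x=-z_y/m_y$ for all $x,y$, where we set $z=0$ on the background. Hence $z=0$, and $C$ is positive definite.

Suppose $C$ were on the boundary of $\mathrm{CP}_d$. There would be a symmetric $Z\ne0$ with $\operatorname{tr}(ZC)=0$ and $b^\top Zb\ge0$ for all $b\ge0$. By (2.1), $b_S^\top Zb_S=0$ for every segment. When $S$ is the set of all cells, $b_S$ has positive coordinates, so it is a local minimum of this quadratic form in $\mathbb R^d$. Thus $Z$ is positive semidefinite. Then $\operatorname{tr}(ZC)>0$, a contradiction.

Finally, any $\mathcal W$ is a locally uniform limit of surpluses $\mathcal W^\sigma$ of regular markets. For a mollifier $\varphi\ge0$, we have $-D^2(\mathcal W^\sigma*\varphi)\in\mathrm{CP}_d$. Let $\sigma\to0$, and then shrink the mollifier. The last statement follows because $\mathrm{CP}_d$ is closed. ∎

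### A.3 Two lemmas on discrete choice

**Lemma 1.** *Let $p$ be a positive probability vector on $\mathcal Y_0$, and let $a_{yy'}=a_{y'y}>0$ for $y\ne y'$. Some regular distribution has choice probabilities $p$ and rates $a$ at $U=0$.*

*Proof.* Both objects are linear in the distribution. Start from a multiple of the logit distribution, so small that its choice masses and its rates are strictly below the targets.

For each pair $\{y,y'\}$, add the density

$$\varphi(\varepsilon_y-\varepsilon_{y'})\,\beta\big(\varepsilon_{y'},(\varepsilon_t-\varepsilon_{y'})_{t\ne y,y'}\big).$$

Here $\varphi,\beta\ge0$ are smooth and compactly supported, and $\beta$ is a probability density supported where all $\varepsilon_t-\varepsilon_{y'}\le-1$. Near $U=0$, these individuals choose only $y$ or $y'$, and a mass $\int_{U_{y'}-U_y}^\infty\varphi$ chooses $y$. They add $\varphi(0)$ to the rate of this pair and nothing to the others.

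Let $\varphi(0)$ fill the gap in the rate. Take each $\int\varphi$ so small that the choice masses remain below $p$. Complete each choice mass to $p_y$ with a smooth density, compactly supported in the open set where $y$ is strictly best. This changes no rate, and the result is regular. ∎

**Lemma 2.** *Let $Q$ be regular with Emax $H$, and let $I\subseteq\mathcal X$ have $k\ge1$ elements. Let $\psi$ be smooth near $0\in\mathbb R^I$, with $\psi(z)=O(|z|^{k+2})$. Some regular distribution has Emax $H(V)+\psi(V_I)$ for $V$ near $0$.*

*Proof.* Let $\chi$ be smooth, supported in the unit ball and equal to one near $0$. For small $\rho>0$, define

$$\psi_\rho(z)=\chi(z/\rho)\psi(z),\qquad \phi=\sum_{i\in I}\partial_i\psi_\rho,\qquad g=(-1)^{k+1}\Big(\prod_{i\in I}\partial_i\Big)\phi.$$

Then $\sup|g|=O(\rho)$, $\int g=0$ and $\int_{\xi\ge z}g=-\phi(z)$. Let

$$\Psi(z)=\int\max\Big(0,\max_{i\in I}(z_i-\xi_i)\Big)g(\xi)\,d\xi.$$

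The derivative of $\Psi$ in the direction $\mathbf 1$ is $\int g-\int_{\xi\ge z}g=\phi(z)$, which is also that of $\psi_\rho$. Both functions vanish at $z-t\mathbf 1$ for large $t$. Therefore $\Psi=\psi_\rho$.

Use the coordinates $\eta_0$ and $\xi_x=\eta_0-\eta_x$. Fix a smooth, compactly supported probability density $\beta(\eta_0,\xi_{\mathcal X\setminus I})$, supported where $\xi_x\ge1$ for all $x\notin I$. Add $g(\xi_I)\beta$ to the density of $Q$. The added term is smooth, has integral zero, and is $O(\rho)$ with support in a fixed compact set. For small $\rho$ we thus obtain a regular distribution.

On the support of the added term, alternatives outside $I$ are worse than singlehood when $|V|<1$. The Emax therefore changes by $\Psi(V_I)$, which equals $\psi(V_I)$ near $0$. ∎

### A.4 Proof of Theorem 1

Proposition 1 shows that statement 1 implies statement 2. For the converse, let $C^0=-D^2w(s^0)$ and $z=s-s^0$.

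*Step 1: decomposing $C^0$.* Call a finite family of vectors $b_k$ *rich* if, for each $j=1,\dots,d+1$, the powers $(b_k\cdot z)^j$ span the homogeneous polynomials of degree $j$.

There are rich families of positive vectors. Indeed, suppose that a linear functional annihilates $(b\cdot z)^j$ for all positive $b$. Its value on $(b\cdot z)^j$ is a polynomial in $b$ that vanishes on an open set, so the functional annihilates every monomial. Richness survives small perturbations, positive rescalings and the addition of vectors.

The convex cone generated by the $bb^\top$ with positive $b$ has closure $\mathrm{CP}_d$, so it contains the interior of $\mathrm{CP}_d$. Subtract from $C^0$ a small multiple of $\sum bb^\top$ over a fixed rich family, and decompose the remainder by Carathéodory's theorem. This gives

$$C^0=\sum_{k=1}^N\gamma^0_k\,b_kb_k^\top,$$

where the $\gamma^0_k$ and $b_k$ are positive, the family $(b_k)$ is rich, and $N$ is bounded in terms of $d$. Rescale so that every coordinate of $\sum_kb_k$ is less than one.

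*Step 2: matching the Hessian.* The background consists of groups of men $\bar x_1,\dots,\bar x_N$ and groups of women $\bar y_1,\dots,\bar y_N,y_*$. Let $S_k$ consist of

- the cells $(x,\bar y_k)$ for tracked $x$;
- the cells $(\bar x_k,y)$ for tracked $y$;
- the cells $(\bar x_k,\bar y_k)$ and $(\bar x_k,y_*)$.

These are disjoint segments. At $s^0$, set $\mu_{x\bar y_k}=n_xb_{k,x}$ and $\mu_{\bar x_ky}=m_yb_{k,y}$ for tracked $x$ and $y$. Give all other cells a positive mass, small enough that every tracked group has singles. Choose the background masses so that these groups have singles too. Then $J^\top\mathbf 1_{S_k}=b_k$.

Take $\Phi=0$. By Lemma 1, any positive weights on the graph of Section A.2 arise from a regular market in which both sides demand $\mu$ at $V=0$. In such a market $V(s^0)=0$.

For $\tau>0$ and positive $\gamma\in\mathbb R^N$, choose the following weights:

- $1/\tau$ on edges within each $S_k$, and on edges from the root to cells outside all $S_k$;
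- $1/\gamma_k$ on the edge from the root to $(\bar x_k,y_*)$;
- $\tau$ on all other edges.

Accordingly $K=\tau^{-1}K_1+K_2(\gamma)+\tau K_3$. The matrix $K_1$ is positive semidefinite, and its kernel is spanned by the $\mathbf 1_{S_k}$. Moreover, $\mathbf 1_{S_k}^\top K_2\mathbf 1_{S_l}$ is $1/\gamma_k$ if $k=l$ and zero otherwise. Block inversion along this kernel and its orthogonal complement gives

$$K^{-1}\longrightarrow\sum_k\gamma_k\mathbf 1_{S_k}\mathbf 1_{S_k}^\top\quad\text{as }\tau\to0,\tag{A.2}$$

locally uniformly in $\gamma$. By (A.1), the competition matrix $C_\tau(\gamma)$ at $s^0$ is continuous in $\gamma$ and converges to $\sum_k\gamma_kb_kb_k^\top$.

By richness, the $b_kb_k^\top$ span the symmetric matrices. So there is an affine map $M\mapsto\gamma(M)$ with $\sum_k\gamma_k(M)b_kb_k^\top=M$ and $\gamma(C^0)=\gamma^0$. It is positive on a closed ball around $C^0$. For small $\tau$, the map

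$$M\mapsto C^0+M-C_\tau(\gamma(M))$$

sends this ball into itself. Brouwer's theorem gives a fixed point, at which $C_\tau=C^0$.

Write $V_k=V_{\bar x_ky_*}$ and $\Lambda_k=\nabla V_k(s^0)$. By (A.1) and (A.2), $\Lambda_k/\gamma_k\to b_k$ uniformly on the ball. We fix $\tau$ so small that the family $(\Lambda_k)$ is rich. After adding an affine function to $\mathcal W$, we have $w-\mathcal W=O(|z|^3)$.

*Step 3: matching the derivatives up to order $d+1$.* Suppose that $w-\mathcal W=O(|z|^j)$ with $3\le j\le d+1$. By richness, there are numbers $c_k$ with

$$w-\mathcal W=\sum_kc_k(\Lambda_k\cdot z)^j+O(|z|^{j+1}).$$

Apply Lemma 2 to $Q_{y_*}$ once for each $k$, with $I=\{\bar x_k\}$, so as to add $\psi(V)=\sum_kc_kV_k^j$ to $L$ near $V=0$. The first and second derivatives of $L$ at $(s^0,0)$ do not change. So the new minimizer $\tilde V(s)$ has the same value and derivative at $s^0$ as $V(s)$. By optimality, the new surplus satisfies

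$$\psi(\tilde V(s))\le\tilde{\mathcal W}(s)-\mathcal W(s)\le\psi(V(s))$$

near $s^0$. Both bounds equal $\sum_kc_k(\Lambda_k\cdot z)^j+O(|z|^{j+1})$. By induction we reach a regular market with the same $\Lambda_k$ and with $w-\mathcal W=O(|z|^{d+2})$.

*Step 4: matching the function.* Choose $d$ indices $k$ whose $\Lambda_k$ are linearly independent, and let $V_I$ collect the corresponding $V_k$. Define

$$R(s,\zeta)=\min\{L(s,V):V_I=\zeta\}.$$

This function is smooth near $(s^0,0)$. Its Hessian $R_{\zeta\zeta}$ is a Schur complement of $K$, hence positive definite. It is minimized at $\zeta(s)=V_I(s)$, and $D\zeta(s^0)=-R_{\zeta\zeta}^{-1}R_{\zeta s}$ is invertible. So $R_{s\zeta}$ is invertible at $(s^0,0)$.

The implicit function theorem now gives a smooth $\hat\zeta(s)$ with $\hat\zeta(s^0)=0$ and

$$R_s(s,\hat\zeta(s))=\nabla w(s).$$

Since $R_s(s,\zeta(s))=\nabla\mathcal W(s)$, we have $\hat\zeta-\zeta=O(|z|^{d+1})$. In particular $\hat\zeta$ is a local diffeomorphism. We can therefore define a smooth $\psi$ near $0$ by

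$$\psi(\hat\zeta(s))=w(s)-R(s,\hat\zeta(s)).$$

The right side is $w-\mathcal W+O(|\hat\zeta-\zeta|^2)=O(|z|^{d+2})$. By Lemma 2, a last change in $Q_{y_*}$ gives a regular market whose objective is $L+\psi(V_I)$ near $V=0$.

Differentiating the definition of $\psi$ gives $\nabla\psi+R_\zeta=0$ at $(s,\hat\zeta(s))$. For $s$ near $s^0$, the $V$ that attains $R(s,\hat\zeta(s))$ is near $0$, and it is thus a critical point of the new objective. That objective is convex in $V$, so its minimum is $R(s,\hat\zeta(s))+\psi(\hat\zeta(s))=w(s)$. ∎

### A.5 Proof of Theorem 2

Let $[T]=\{1,\dots,T\}$. A lattice polynomial $f$ is nondecreasing, and it commutes with any nondecreasing map applied to all coordinates. Any $z$ can be written as $c\mathbf 1+\sum_jc_j\mathbf 1_{A_j}$ with nested sets $A_j$ and $c_j\ge0$. Then $f(z)=c+\sum_jc_jf(\mathbf 1_{A_j})$.

Consequently, (3.1) holds for all $z$ if it holds for all indicator vectors, with equality at $z=\mathbf 1$. Moreover, the functions $A\mapsto f(\mathbf 1_A)$ are exactly the nondecreasing $\{0,1\}$-valued functions equal to $0$ at $\emptyset$ and $1$ at $[T]$.

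*Part 1.* Take minimizing utilities in (1.1) at each $s^t$. Put $\pi^t_i=\tilde u^t_i$ for men and $\pi^t_j=-\tilde v^t_j$ for women. The constraints become

$$\pi_i^t\ge\pi_j^t+\tilde\Phi_{ij},\qquad\pi_i^t\ge\varepsilon_{i0},\qquad\pi_j^t\le-\eta_{0j}.$$

Total utility is $\sum_gs^t_g\,\mathbb E_g\pi^t$, where $g$ runs over all groups with their signed masses. The profile $f_k(\pi^1,\dots,\pi^T)$ is integrable and satisfies the same constraints. Hence

$$\sum_k\lambda_k\mathcal W(\tilde s^k)\le\sum_g\mathbb E_g\sum_k\lambda_kf_k(\pi)\tilde s^k_g\le\sum_g\mathbb E_g\sum_t\kappa_t\pi^ts^t_g=\sum_t\kappa_t\mathcal W(s^t).$$

The middle step uses the equality in (3.1) for background groups and the inequality for tracked groups.

*Part 2.* Let $\Omega=\{s^1,\dots,s^T\}$. The case $T=1$ is a normalization, so let $T\ge2$. For each nonempty $A\subseteq[T]$, we look for an affine function $\ell_A(s)=c_A+\alpha_A\cdot s$, with $\alpha_A\ge0$ unless $A=[T]$, such that

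$$\sum_{A\ni t}\ell_A(s^t)\le w(s^t)\le\sum_Af(\mathbf 1_A)\ell_A(s^t)\tag{A.3}$$

for all $t$ and all lattice polynomials $f$.

Suppose that this finite system is infeasible. Farkas' lemma gives $\kappa_t\ge0$ and $\lambda_{ft}\ge0$ such that $\sum_{f,t}\lambda_{ft}w(s^t)>\sum_t\kappa_tw(s^t)$ and, for all $A$,

$$\sum_{f,t}\lambda_{ft}f(\mathbf 1_A)=\sum_{t\in A}\kappa_t,\qquad\sum_{f,t}\lambda_{ft}f(\mathbf 1_A)s^t\le\sum_{t\in A}\kappa_ts^t,$$

with equality for $A=[T]$. This is a violated rearrangement inequality. So (A.3) has a solution. Since coordinates are lattice polynomials,

$$w(s)=\min_f\sum_Af(\mathbf 1_A)\ell_A(s)\quad\text{on }\Omega.\tag{A.4}$$

We now build a market. From here on, $A$ and $A'$ range over nonempty proper subsets of $[T]$. By scaling, we may assume that $\sum_A\alpha_A\le\mathbf 1$.

For each $A$, create background groups $\bar x_A$ and $\bar y_A$, with zero shocks and with masses $M+c_A$ and $M$, where $M$ is large. Set $\Phi_{\bar x_{A'}\bar y_A}=1$ if $A'\supseteq A$, and $\Phi=0$ elsewhere. A fraction $\alpha_{A,x}$ of each tracked group $x$ has $\varepsilon_{\bar y_A}=1$. A fraction $\alpha_{A,y}$ of each tracked group $y$ has $\eta_{\bar x_A}=1$. These subgroups are disjoint, and all other shocks are zero. Let $n_A=\sum_x\alpha_{A,x}n_x$ and $m_A=\sum_y\alpha_{A,y}m_y$, so that $\ell_A(s)=c_A+n_A-m_A$.

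All joint surpluses are $0$ or $1$, so utilities can be taken in $[0,1]$. Let $u_A$ and $v_A$ be those of $\bar x_A$ and $\bar y_A$. The least feasible utilities of the tracked men and women in subgroup $A$ are $1-v_A$ and $1-u_A$. With $e_A=u_A+v_A-1$, total utility is

$$\sum_A\big[M+m_A+\ell_A(s)u_A+(M-n_A)e_A\big].$$

The remaining constraints are $u_{A'}\ge u_A-e_A$ for $A'\supseteq A$.

Choose $M$ so that the masses are positive and $M-n_A\ge|\ell_A(s)|$ on $\Omega$. Given a feasible $(u,e)$, let $u'_A=\min_{A'\supseteq A}u_{A'}$. Then $u'$ is nondecreasing in $A$, and $0\le u_A-u'_A\le e_A$. So $(u',0)$ is feasible and costs no more.

We may thus take $e=0$ and $u$ nondecreasing. Such a $u$ is an average of nondecreasing $\{0,1\}$-valued functions, so the minimum is attained at some $u_A=f(\mathbf 1_A)$. By (A.4), $\mathcal W-w$ is affine on $\Omega$. A normalization removes the difference.

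*Part 3.* The inequalities pass to limits. Conversely, if $w$ satisfies them, it is concave and hence continuous. Take a dense sequence in $\Omega$. By part 2 and regularization, some regular market has a surplus within $1/T$ of $w$ at the first $T$ points. Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). By continuity, the limit is $w$. ∎

### A.6 Proof of Proposition 2

Attach the variables $p,q,p',q',e$ to the populations $13,14,23,24,12$, in this order. Attach to the populations on the left of (3.3) the polynomials

$$\begin{aligned}
f_1&=p\vee q\vee e,\\
f_2&=p'\vee q'\vee\big(e\wedge(p\vee q)\big),\\
f_{34}&=(p\wedge q)\vee(p'\wedge q')\vee\big(e\wedge(p\vee p')\wedge(q\vee q')\big),\\
f_{123}&=p\wedge p'\wedge e,\\
f_{124}&=q\wedge q'\wedge\big(e\vee(p\wedge p')\big).
\end{aligned}$$

All weights are one. We check the equality in (3.1) on binary values, writing $\wedge$ as a product. For $e=0$ the five values are

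$$p\vee q,\quad p'\vee q',\quad pq\vee p'q',\quad0,\quad pqp'q'.$$

For $e=1$ they are

$$1,\quad p\vee p'\vee q\vee q',\quad(p\vee p')(q\vee q'),\quad pp',\quad qq'.$$

Since $a\vee b+a\wedge b=a+b$, the sum is $p+q+p'+q'+e$ in both cases.

For the inequality in (3.1), the terms in $s$ cancel, and it suffices to compare the coefficients of each $\delta_i$.

For $\delta_3$ we need $f_{34}+f_{123}\le p+p'$. This holds because $f_{34}\le p\vee p'$ and $f_{123}\le p\wedge p'$. The same argument with $q,q'$ handles $\delta_4$.

For $\delta_2$ we need $f_2+f_{123}+f_{124}\le p'+q'+e$, which is equivalent to $f_1+f_{34}\ge p+q$. This holds because $f_1\ge p\vee q$ and $f_{34}\ge p\wedge q$. The same argument with $f_2$ and $p',q'$ handles $\delta_1$.

Part 1 of Theorem 2 now gives (3.3). ∎

### A.7 Proof of Theorem 3

*Part 1.* By Theorem 2, it suffices to show that a concave submodular $w$ satisfies (3.2). Take $d=2$; for $d=1$, omit the second coordinate below.

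Given a rearrangement, let $B\subset\Omega$ be a compact box containing its points. Define $c(g)=\max_{s\in B}(w(s)-g\cdot s)$. The maximand is supermodular in $(s_1,-s_2,-g_1,g_2)$. Partial maximization over a lattice preserves supermodularity (Topkis, 1998, Theorem 2.7.6). So $c$ is supermodular in $(-g_1,g_2)$, that is, submodular in $g$.

Let $g^t$ be a supergradient of $w$ at $s^t$, and let $\tilde g^k_i=f_k(g^1_i,\dots,g^T_i)$. Then

$$w(s^t)=g^t\cdot s^t+c(g^t),\qquad w(\tilde s^k)\le\tilde g^k\cdot\tilde s^k+c(\tilde g^k).$$

Applying (3.1) to each coordinate gives $\sum_k\lambda_k\tilde g^k\cdot\tilde s^k\le\sum_t\kappa_tg^t\cdot s^t$. It remains to show that

$$\sum_k\lambda_kc(\tilde g^k)\le\sum_t\kappa_tc(g^t).\tag{A.5}$$

All these points lie on a finite grid. On this grid, $c$ is a linear combination of a constant, indicators $1(g_1\ge a)$ and $1(g_2\ge b)$, and their products. The coefficients of the products are cross-differences of $c$, so they are nonpositive.

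Put $\xi_t=1(g^t_1\ge a)$ and $\zeta_t=1(g_2^t\ge b)$. At $\tilde g^k$, the two indicators equal $f_k(\xi)$ and $f_k(\zeta)$. By (3.1), the constant and the single indicators contribute equally to both sides of (A.5). For the products,

$$\sum_k\lambda_kf_k(\xi)f_k(\zeta)\ge\sum_k\lambda_kf_k(\xi\wedge\zeta)=\sum_t\kappa_t\xi_t\zeta_t.$$

This proves (A.5).

*Part 2.* On $\mathbb R^d$, consider the affine functions

$$\ell_1=z_1+z_2+2z_3,\qquad\ell_2=2+z_1+z_3,\qquad\ell_3=2+z_2+z_3,$$

$$\ell_4=4,\qquad\ell_5=1+z_1+z_2+z_3.$$

Let $w_0=\min_i\ell_i$. Start from $z=0$ with the inflows $\delta_1=\delta_2=e_3$, $\delta_3=2e_1$ and $\delta_4=2e_2$, where the $e_i$ are the unit vectors. For $w_0$, the left side of (3.3) is $2+2+4+4+4=16$. Each term on the right equals $3$, so the right side is $15$.

Now define

$$w_1=-\tfrac1{10}\log\sum_ie^{-10\ell_i}.$$

Then $w_0-\frac{\log5}{10}\le w_1\le w_0$. Since $\frac{5\log5}{10}<1$, the function $w_1$ also violates (3.3). With $g_i=\nabla\ell_i$ and $\pi_i=e^{-10\ell_i}/\sum_je^{-10\ell_j}$,

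$$-D^2w_1=10\sum_{i<j}\pi_i\pi_j(g_i-g_j)(g_i-g_j)^\top.$$

Any two gradients are ordered, except $g_2$ and $g_3$. So every term but that one is completely positive. Since $\ell_2+\ell_3=\ell_1+\ell_4$, we have $\pi_2\pi_3=\pi_1\pi_4$. Moreover $g_1-g_4=g_2+g_3$. The terms for the pairs $(2,3)$ and $(1,4)$ therefore add up to

$$20\,\pi_2\pi_3\,(g_2g_2^\top+g_3g_3^\top).$$

Hence $-D^2w_1\in\mathrm{CP}_d$ everywhere.

Let $w_2=w_1-\epsilon z^\top C^0z$, where $C^0$ is interior to $\mathrm{CP}_d$ and $\epsilon>0$ is small enough to preserve the violation. Then $-D^2w_2$ is interior to $\mathrm{CP}_d$ everywhere. Finally, let $w(s)=w_2((s-s^0)/h)$, with $s^0\in\Omega$ and $h>0$ so small that $s^0+h\sum_i\delta_i\in\Omega$.

By Theorem 1, $w$ coincides near each point with the social surplus of a regular market. By Proposition 2, it is not a pointwise limit of social surplus functions. ∎
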